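# Policy Gradient Ascent in Reproducing Kernel Hilbert Spaces with Optimal Model Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy in a reproducing kernel Hilbert space (RKHS) is stored as a sum of kernels. The number of terms, called the model order, sets the cost of every decision. We determine the model order needed for the gradient of the expected discounted reward to have norm at most $\varepsilon$, and we attain it with a model-free algorithm. (i) For every continuous kernel and every Markov decision process with a compact state space and bounded rewards, all iterates have $O(\varepsilon^{-2})$ kernel centers, whatever the state dimension. (ii) With high probability the last iterate is $\varepsilon$-stationary after $\tilde O(\varepsilon^{-3})$ episodes. An anytime version drives the gradient to zero almost surely. (iii) The bound in (i) is optimal up to an absolute constant, including its dependence on the discount factor. For each fixed Hölder kernel, the algorithm attains the best order among policies with polynomially bounded weights, up to one logarithmic factor.

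## I. Introduction

In a Markov decision process (MDP), an agent chooses actions that affect both its present reward and its future states. When the model is unknown, policy gradient methods improve the agent's decision rule using sampled trajectories [1]. Taking the mean action in an RKHS avoids a prior choice of features [2]. However, each sampled gradient introduces new kernel centers, so the policy becomes more expensive as learning proceeds.

Paternain, Bazerque, Small and Ribeiro [3] prove two theorems in this setting. Without compression, the gradient vanishes almost surely, with no rate and with one new center per iteration. With compression by matching pursuit, the model order is finite, but the guarantee is only that the lower limit of the gradient norm is below a positive radius. Finiteness comes from the packing argument of [4]. For radius $\varepsilon$ on an $n$-dimensional cube, the relevant packing number has order at least $\varepsilon^{-n}$, even for the Gaussian kernel. The same compression was later used for continuing tasks [5] and for compositional problems [6], where the order bound is explicit but still depends on the dimension.

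For parametric policies, plain policy gradient reaches gradient norm $\varepsilon$ with $\tilde O(\varepsilon^{-4})$ episodes [7]. Variance reduction lowers this to $O(\varepsilon^{-3})$ [8], [9], which is optimal in a black-box model [9]. Faster rates are available under uniformly bounded importance-weight variance [10] or gradient domination [11], neither of which is assumed here. A direct kernel implementation of variance reduction stores centers from all $\varepsilon^{-3}$ episodes. To our knowledge, the least model order compatible with $\varepsilon$-stationarity has not been determined.

This paper makes three contributions.

- **(i)** We give an algorithm whose iterates all have model order $O(\varepsilon^{-2})$, with no logarithmic factor and no dependence on the state dimension (Section III, Theorem 1).
- **(ii)** Its last iterate is $\varepsilon$-stationary after $\tilde O(\varepsilon^{-3})$ episodes. Run in stages, it achieves almost sure convergence and sparsity together (Theorem 2).
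- **(iii)** We prove a matching lower bound on the model order (Theorem 3), and we characterize the order for each Hölder kernel up to a logarithm (Theorem 4).

To control the model order [cf. (i)], we admit centers only when they raise the objective by order $\varepsilon^2$ each. Charging atoms to progress is familiar from greedy convex optimization [12], but the direct estimate for a single center gives only $\varepsilon^4$ here. We instead add blocks of centers and measure steps in the Fisher metric, as natural gradients do [13]. Blocks are chosen using the determinantal identities of Mutný, Dereziński and Krause [14]. The new step applies these identities to the square of the Fisher operator and sums over regularization scales. The expected gains then add up to the order of the squared gradient norm, while the expected block sizes add up to the order of a trace.

To control the number of episodes [cf. (ii)], we use recursive gradient estimation [15] with the defensive importance sampling of [9]. Our steps can be long in the RKHS norm, so the variance has to be bounded through their Fisher length.

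For a fixed kernel [cf. (iii)], we start from a maximum-determinant design. Neumayer and Ullrich [16] showed that such designs attain the Kolmogorov width of the kernel with constant oversampling. Our adaptive centers gain a further factor $m^{-1/2}$ over the $m$-th width, and the lower bound shows that this is essentially the most that can be gained.

## II. Problem Formulation

The state space $\mathcal S\subset\mathbb R^n$ is compact and the action space is $\mathbb R^p$. The initial distribution, the transition kernel and the reward $r$ are measurable and unknown. Let $\mathcal H$ be the RKHS of a continuous positive semidefinite kernel $\kappa:\mathcal S\times\mathcal S\to\mathbb R^{p\times p}$. Policy $h\in\mathcal H$ draws $a_t\sim\mathcal N(h(s_t),\Sigma)$, where $\Sigma\succ0$ is fixed. For $\gamma\in(0,1)$, its value is
$$U(h)=\mathbb E_h\sum_{t\ge0}\gamma^t r(s_t,a_t).$$

**Assumption 1.** The reward satisfies $|r|\le B_r$ for a known $B_r>0$.

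**Definition 1.** A policy has *model order* at most $M$ if $h=\sum_{i=1}^M\kappa(\cdot,s_i)w_i$ for some centers $s_i\in\mathcal S$ and weights $w_i\in\mathbb R^p$. It is *$\varepsilon$-stationary* if $\|\nabla U(h)\|\le\varepsilon$, where the gradient is taken in all of $\mathcal H$.

Define $\Phi_s:\mathbb R^p\to\mathcal H$ by $\Phi_sw=\kappa(\cdot,s)\Sigma^{-1/2}w$, so that $\Phi_s^*h=\Sigma^{-1/2}h(s)$. The functions $\Phi_se_l$, with $e_l$ a coordinate vector, are called *atoms*. We exclude the zero kernel and set
$$\Lambda=\max_s\|\Phi_s\|_{\rm HS}^2,\qquad b=\frac{B_r}{1-\gamma},\qquad L=\frac{B_r}{(1-\gamma)^2},\qquad \sigma^2=bL\Lambda=\frac{B_r^2\Lambda}{(1-\gamma)^3}.$$
Thus $|U|\le b$. If $\kappa(s,s)\preceq I$, then $\Lambda\le\operatorname{tr}\Sigma^{-1}$.

As in [3], an *episode* runs the system from its initial distribution up to an independent time $T$ with $\mathbb P(T=t)=(1-\gamma)\gamma^t$. Write $\mathbb P_h$ for the law of the episode and $\rho_h$ for the law of $s_T$. Define
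$$R=\frac{r(s_T,a_T)}{1-\gamma},\qquad Z_h=\sum_{t=0}^T\Phi_{s_t}\Sigma^{-1/2}(a_t-h(s_t)),\qquad Q_v=\sum_{t=0}^T\|\Phi_{s_t}^*v\|^2 .$$
Then $U(h)=\mathbb E_hR$ and $|R|\le b$. Under $\mathbb P_h$ and given $T$, the terms of $Z_h$ are martingale differences. The Fisher operator $F_h=\mathbb E_{s\sim\rho_h}\Phi_s\Phi_s^*$ satisfies
$$\operatorname{tr}F_h\le\Lambda,\qquad \mathbb E_hQ_v=\frac{\langle v,F_hv\rangle}{1-\gamma}.\tag{1}$$
The Fisher operator at a single policy controls steps of any length from that policy.

**Proposition 1.** The functional $U$ is Fréchet differentiable, with $\nabla U(h)=\mathbb E_h[RZ_h]$. For all $h,v\in\mathcal H$,
$$|U(h+v)-U(h)-\langle\nabla U(h),v\rangle|\le L\langle v,F_hv\rangle,\tag{2}$$
$$\langle\nabla U(h),v\rangle^2\le 8bL\langle v,F_hv\rangle.\tag{3}$$

*Proof.* The log-likelihood ratio of $\mathbb P_{h+v}$ to $\mathbb P_h$ is
$$\ell=\langle Z_h,v\rangle-Q_v/2.\tag{4}$$
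We have $\mathbb E_he^\ell=1$, $\mathbb E_h\ell=-\mathbb E_hQ_v/2$ and $e^\ell-1-\ell\ge0$. Hence
$$\mathbb E_h|e^\ell-1-\langle Z_h,v\rangle|\le\mathbb E_h[e^\ell-1-\ell]+\tfrac12\mathbb E_hQ_v=\mathbb E_hQ_v .$$
Since $U(h+v)=\mathbb E_h[Re^\ell]$, multiplying by $b$ and using (1) gives (2) with $\mathbb E_h[RZ_h]$ in place of the gradient. The remainder is at most $L\Lambda\|v\|^2$, which identifies the gradient.

By (2), $t\langle\nabla U(h),v\rangle-t^2L\langle v,F_hv\rangle\le2b$ for every real $t$. The discriminant gives (3). ∎

## III. Sparse Stochastic Policy Gradient

Fix $0<\varepsilon\le\sigma$ and $0<\delta<1$, and put
$$K=\frac{2048\sigma^2}{\varepsilon^2},\qquad J=\lceil\log_2K\rceil,\qquad\theta=\frac1{20(J+1)},\qquad\iota=\log\frac{3K^2}{\theta^2\delta}.$$

The algorithm may be given a *seed*. This is a subspace $V$ of the span of the atoms at $M_V$ fixed states, together with a number $\Lambda_V\in(0,\Lambda]$ such that
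$$\|(I-P)\Phi_s\|_{\rm HS}^2\le\Lambda_V\quad\text{for all }s,$$
where $P$ is the orthogonal projection onto $V$. The *trivial seed* is $V=\{0\}$, $M_V=0$, $\Lambda_V=\Lambda$. Other seeds are needed only for Theorem 4.

### A. Selection of Kernel Centers

For a positive definite $N\times N$ matrix $G$, a vector $q$ and an index set $D$, let $\Gamma(D)=q_D^\top G_D^{-1}q_D$. Here $G_D$ is the principal submatrix, and $\Gamma(\emptyset)=0$. The next statement is a derandomized form of the identities in [14].

**Proposition 2.** For $\beta,\lambda>0$, one can find with $O(N)$ matrix inversions a set $D$ such that
$$\Gamma(D)-\lambda|D|\ge q^\top(G+\beta I)^{-1}q-\lambda\operatorname{tr}[G(G+\beta I)^{-1}].\tag{5}$$

*Proof.* Give each $D$ probability proportional to $\beta^{-|D|}\det G_D$. For index sets $B\subseteq C$, let $E$ be the diagonal matrix on $C$ that indicates $C\setminus B$. Multilinearity gives
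$$\det(G_C+\beta E)=\sum_{B\subseteq D\subseteq C}\beta^{|C\setminus D|}\det G_D.\tag{6}$$
Apply (6) also to $G+qq^\top$, and use $\det(G_D+q_Dq_D^\top)=(1+\Gamma(D))\det G_D$. Dividing the two identities yields
$$\mathbb E[\Gamma(D)\mid B\subseteq D\subseteq C]=q_C^\top(G_C+\beta E)^{-1}q_C.$$
Logarithmic differentiation of (6) in $\beta$ yields
$$\mathbb E[\,|D|\mid B\subseteq D\subseteq C]=|C|-\beta\operatorname{tr}[E(G_C+\beta E)^{-1}].$$
Taking $B$ empty and $C$ full shows that the right side of (5) equals $\mathbb E[\Gamma(D)-\lambda|D|]$. Now include or exclude the indices one at a time, always choosing the larger conditional expectation. That expectation never decreases. ∎

We apply this to the normalized features $\Psi_s=(I-P)\Phi_s/\sqrt{\Lambda_V}$. Algorithm 1 returns a step $d$ and a predicted improvement $y$. A scalar added to an operator stands for that multiple of the identity.

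> **Algorithm 1: SparseStep$(h,u)$**
>
> Set $\lambda=\|u\|^2/8$. For the levels $j=0,\dots,J$:
>
> 1. Set $\mu=2^{-j}$, $\alpha=\theta\mu$, $n_j=2^j\lceil3\iota/\theta^3\rceil$ and $\eta=\alpha/(pn_j)$.
> 2. Draw $n_j$ independent states from $\rho_h$. List the vectors $\Psi_se_l/\sqrt{n_j}$ at these states as $\psi_1,\dots,\psi_{pn_j}$. Let $\hat A=\sum_i\psi_i\psi_i^*$.
> 3. Set $q_i=\langle\psi_i,u\rangle$ and $G_{il}=\langle\psi_i,(\hat A+\alpha)\psi_l\rangle+\eta\mathbf 1\{i=l\}$.
> 4. Obtain $D$ from Proposition 2 with $\beta=\mu^2-\eta$.
> 5. If $\Gamma(D)\ge\lambda(|D|+\theta/\mu)$, set $w=G_D^{-1}q_D$ and $v=\sum_{i\in D}w_i\psi_i$. Return $d=v/(8L\Lambda_V)$ and $y=\Gamma(D)/(32L\Lambda_V)$.
>
> If no level is accepted, report failure.

Here $\beta>0$ because $\eta\le\theta\mu^2$. Let $A=\mathbb E_{s\sim\rho_h}\Psi_s\Psi_s^*$. Both $A$ and $\hat A$ have trace at most one, and $\langle v,F_hv\rangle=\Lambda_V\langle v,Av\rangle$ for $v\perp V$. For $t\ge0$ and $\mu=2^{-j}$, define
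$$f_j(t)=\frac{\mu t}{t^2+\mu^2}\in[0,\tfrac12].$$
Call level $j$ *accurate* if
$$\|(A+\alpha)^{-1/2}(\hat A-A)(A+\alpha)^{-1/2}\|\le\theta,\qquad\operatorname{tr}[(\hat A-A)f_j(A)]\le\theta.\tag{7}$$
Lemma 6 in the Appendix shows that this holds with high probability. The first condition implies $A+\alpha\preceq2(\hat A+\alpha)$.

**Proposition 3.** Suppose $\|\hat g-\nabla U(h)\|\le\theta\varepsilon/12$, and suppose $u=(I-P)\hat g$ has norm at least $\varepsilon/2$. If every sampled level is accurate, Algorithm 1 returns a pair with
$$\langle\nabla U(h),d\rangle\ge2y,\qquad L\langle d,F_hd\rangle\le y.\tag{8}$$

*Proof.* We bound the acceptance margin at each level, show that some margin is positive, and then verify (8).

*One level.* Define $Y$ by $Ye_i=\psi_i$. Then $YY^*=\hat A$, $q=Y^*u$ and $G+\beta=(Y^*Y)^2+\alpha Y^*Y+\mu^2$. We also have
$$\frac{\mu t}{t^2+\alpha t+\mu^2}=\frac{f_j(t)}{1+\theta f_j(t)}\ge f_j(t)-\frac\theta4 .$$
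The singular value decomposition of $Y$ therefore gives
$$\mu\, q^\top(G+\beta)^{-1}q\ge\langle u,f_j(\hat A)u\rangle-\tfrac\theta4\|u\|^2,$$
$$\mu\operatorname{tr}[G(G+\beta)^{-1}]\le\operatorname{tr}[\hat Af_j(\hat A)]+\frac{\alpha\operatorname{tr}\hat A+pn_j\eta}{\mu}\le\operatorname{tr}[\hat Af_j(\hat A)]+2\theta .$$

To replace $\hat A$ by $A$, note that $f_j(t)=\mu\operatorname{Re}(t-\mathrm i\mu)^{-1}$ and $(t+\alpha)/(t^2+\mu^2)\le5/(4\mu)$. The resolvent identity and (7) give
$$\|f_j(\hat A)-f_j(A)\|\le\mu\theta\,\|(\hat A-\mathrm i\mu)^{-1}(A+\alpha)^{1/2}\|\,\|(A+\alpha)^{1/2}(A-\mathrm i\mu)^{-1}\|\le\tfrac{5\sqrt2}4\theta\le2\theta .$$
With the second condition in (7), this yields $\operatorname{tr}[\hat Af_j(\hat A)]\le\operatorname{tr}[Af_j(A)]+3\theta$. Substituting into (5), with $\lambda=\|u\|^2/8$, we obtain
$$\mu\big[\Gamma(D)-\lambda(|D|+\theta/\mu)\big]\ge\langle u,f_j(A)u\rangle-\|u\|^2\Big(\tfrac18\operatorname{tr}[Af_j(A)]+3\theta\Big).\tag{9}$$

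*Sum over levels.* For $t>0$ we have $f_j(t)\le\min\{2^jt,(2^jt)^{-1}\}$. The sum of these minima over all integers $j$ equals $2x+1/x$ for some $x\in(1/2,1]$, so it is at most $3$. Thus
$$\sum_{j=0}^J\operatorname{tr}[Af_j(A)]\le3 .$$
If $t\in[2^{-J},1]$, two of the numbers $t,2t,\dots,2^Jt$ lie in $[1/2,2]$. For such $t$, therefore, $\sum_{j=0}^Jf_j(t)\ge4/5$.

Let $\Pi$ be the spectral projection of $A$ onto $[0,2^{-J})$, and let $z=\Pi(I-P)\nabla U(h)$. Since $A$ commutes with $P$, we have $z\perp V$ and $\langle\nabla U(h),z\rangle=\|z\|^2$. By (3),
$$\|z\|^4\le8bL\Lambda_V\langle z,Az\rangle\le\frac{8\sigma^2}K\|z\|^2 .$$
Hence $\|z\|\le\varepsilon/16$ and $\|\Pi u\|\le\varepsilon/16+\theta\varepsilon/12\le\|u\|/2$. It follows that $\sum_j\langle u,f_j(A)u\rangle\ge\frac45\cdot\frac34\|u\|^2$.

The right sides of (9) thus sum to at least
$$\Big(\frac35-\frac38-\frac3{20}\Big)\|u\|^2>0 .$$
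If all levels were rejected, all left sides would be negative. So some level is accepted.

*The accepted step.* Write $\Gamma=\Gamma(D)$. By construction $v\perp V$ and
$$\langle\hat g,v\rangle=\Gamma=\langle v,(\hat A+\alpha)v\rangle+\eta\|w\|^2.\tag{10}$$
Acceptance gives $\Gamma\ge\lambda\theta^2/\alpha$. Therefore $\|v\|^2\le\Gamma/\alpha\le\Gamma^2/(\lambda\theta^2)$. Since $\lambda\ge\varepsilon^2/32$, we get $\|v\|\le6\Gamma/(\theta\varepsilon)$, and hence $\langle\nabla U(h),v\rangle\ge\Gamma/2$. Also, (7) and (10) give $\langle v,F_hv\rangle\le2\Lambda_V\Gamma$. Rescaling $v$ to $d$ proves (8). ∎

### B. Recursive Estimate of the Gradient

Let $T_0=\lceil\iota/(1-\gamma)\rceil$, so that $b^2T_0\Lambda\le2\iota\sigma^2$. Let $\operatorname{clip}$ be the projection onto the centered ball of radius $\sqrt{2T_0\Lambda\iota}$ in $\mathcal H$. Define
$$X_h=R\,\mathbf 1\{T<T_0\}\operatorname{clip}(Z_h),\qquad\bar g(h)=\mathbb E_hX_h .$$
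For a step $d$, draw an episode from $\frac12(\mathbb P_h+\mathbb P_{h+d})$ and compute $\ell$ from (4) with $v=d$. Put $W=2/(1+e^\ell)$ and $W'=2-W$, and form the correction
$$C_{h,d}=W'X_{h+d}-WX_h .$$

**Proposition 4.** We have $\|X_h\|\le2\iota\sigma$ and $\|\bar g(h)-\nabla U(h)\|\le\theta\varepsilon/24$. The correction has mean $\bar g(h+d)-\bar g(h)$ and norm at most $4\iota\sigma$. If $L\langle d,F_hd\rangle\le y$, then
$$\mathbb E\|C_{h,d}\|^2\le24\iota^2\sigma^2y/b.\tag{11}$$

*Proof.* The bound on $X_h$ follows from clipping. By Lemma 5, the probability that $T\ge T_0$ or that $Z_h$ is clipped is at most $\gamma^{T_0}+2e^{-\iota}\le3e^{-\iota}$. Orthogonality of martingale differences gives $\mathbb E_h\|Z_h\|^2\le\Lambda/(1-\gamma)$. By Cauchy–Schwarz, the bias is at most $\sigma\sqrt{3e^{-\iota}}\le\sigma\theta/K\le\theta\varepsilon/24$.

The variables $W$ and $W'$ are the densities of $\mathbb P_h$ and $\mathbb P_{h+d}$ with respect to the mixture. This gives the mean and the norm bound for $C_{h,d}$. Since $(\sqrt W+\sqrt{W'})^2\le4$,
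$$\mathbb E(W'-W)^2\le4\mathbb E(\sqrt{W'}-\sqrt W)^2=8(1-\mathbb E_he^{\ell/2})\le-4\mathbb E_h\ell=2\mathbb E_hQ_d .$$
Clipping is nonexpansive and $Z_{h+d}-Z_h=-\sum_t\Phi_{s_t}\Phi_{s_t}^*d$. Therefore
$$\|X_{h+d}-X_h\|^2\le b^2T_0\Lambda Q_d\le2\iota\sigma^2Q_d .$$
Write $C_{h,d}=(W'-W)X_{h+d}+W(X_{h+d}-X_h)$ and use $W^2\le2W$ to get
$$\mathbb E\|C_{h,d}\|^2\le(16\iota^2+8\iota)\sigma^2\,\mathbb E_hQ_d .$$
By (1), the hypothesis says that $\mathbb E_hQ_d\le y/b$. Since $\iota\ge1$, (11) follows. ∎

Set $\chi=36\iota^3/\theta^2$, $N_f=\lceil\chi K\rceil$ and $N_c=\lceil\chi\sqrt K\rceil$. A *refresh* at $h$ averages $N_f$ independent copies of $X_h$.

> **Algorithm 2: Sparse Policy Gradient Ascent$(h_0,\varepsilon,\delta)$**
>
> Obtain $\hat g_0$ by a refresh at $h_0$. For $k=0,1,\dots$:
>
> 1. If $\|\hat g_k\|\le3\varepsilon/4$, return $h_k$.
> 2. Let $u$ be the longer of $P\hat g_k$ and $(I-P)\hat g_k$. In the first case, set $d_k=u/(4L\Lambda)$ and $y_k=\|u\|^2/(16L\Lambda)$. In the second, set $(d_k,y_k)=\text{SparseStep}(h_k,u)$.
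> 3. If SparseStep failed, or if $y_0+\dots+y_k>2b$, return $h_k$.
> 4. Set $h_{k+1}=h_k+d_k$.
> 5. If the predictions since the last refresh, including $y_k$, sum to more than $2b/\sqrt K$, obtain $\hat g_{k+1}$ by a refresh at $h_{k+1}$. Otherwise, let $\hat g_{k+1}$ be $\hat g_k$ plus the average of $N_c$ independent copies of $C_{h_k,d_k}$.

**Theorem 1.** Let Assumption 1 hold, and let $h_0$ have model order $M_0$.

(a) In every run of Algorithm 2, every iterate has model order at most
$$M_0+M_V+\frac{2048\,B_r^2\Lambda_V}{(1-\gamma)^3\varepsilon^2}.$$
For $h_0=0$ and the trivial seed, this bound is $2048\sigma^2/\varepsilon^2$.

(b) Every run uses $O\big((\sigma/\varepsilon)^3\log^5(K/\delta)\big)$ episodes, with an absolute implied constant.

(c) With probability at least $1-\delta$, the last iterate is $\varepsilon$-stationary and every update satisfies
$$U(h_{k+1})-U(h_k)\ge\frac{\|\nabla U(h_k)\|^2}{1024L\Lambda}.\tag{12}$$

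The accuracy need not be fixed in advance.

**Theorem 2.** Start from zero with the trivial seed. Run Algorithm 2 in stages $i=1,2,\dots$, with $\varepsilon_i=2^{-i}\sigma$ and $\delta_i=2^{-i}$, each stage starting from the preceding output. Almost surely, the following hold.

(a) The concatenated iterates satisfy $\sum_k\|\nabla U(h_k)\|^2<\infty$. In particular, $\nabla U(h_k)\to0$.

(b) Let $h^{[N]}$ be the latest stage output after $N$ episodes, and let $M^{[N]}$ be its model order. For all large $N$,
$$\|\nabla U(h^{[N]})\|=O\big(\sigma N^{-1/3}\log^{5/3}N\big),\qquad M^{[N]}\|\nabla U(h^{[N]})\|^2\le2731\sigma^2 .$$

*Proof.* Both theorems are proved in Section IV. ∎

Theorem 1 of [3] is worded as convergence of the policies to a critical point, while its proof concerns the vanishing of the gradient. Only the latter can hold in general: with one state and $r(a)=\tanh a$, there is no critical point. Theorem 2 strengthens that conclusion with a rate and a sparsity bound.

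Given the seed, all operations reduce to kernel evaluations and linear algebra of polynomial size. The order bounds concern the policies. During training, the gradient estimate also stores the states of $\tilde O(K)$ episodes.

## IV. Convergence Analysis of Sparse Policy Gradient Ascent

We begin with the bounds that hold in every run.

**Lemma 1.** Algorithm 2 makes at most $K$ updates and at most $1+\sqrt K$ refreshes. Parts (a) and (b) of Theorem 1 hold.

*Proof.* At step 2 we have $\|u\|\ge\|\hat g_k\|/\sqrt2>\varepsilon/2$. If SparseStep accepts $D_k$ at level $j_k$, then $D_k$ is nonempty and
$$y_k\ge\frac{\|u\|^2(|D_k|+\theta2^{j_k})}{256L\Lambda_V}\ge\frac{\varepsilon^2(|D_k|+\theta2^{j_k})}{1024L\Lambda_V}.\tag{13}$$
For either kind of step, therefore,
$$y_k\ge\frac{\|\hat g_k\|^2}{512L\Lambda}\ge\frac{2b}K.\tag{14}$$
The predictions of the executed updates sum to at most $2b$. This bounds the numbers of updates and refreshes.

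Each $d_k$ lies in the span of $V$ and the atoms selected at that step, if any. Summing (13) gives $\sum_k|D_k|\le2048bL\Lambda_V/\varepsilon^2$, which proves (a).

Summing (13) also gives $\sum_k2^{j_k}\le K/\theta$. A call ending at level $j$ uses at most $2^{j+1}n_0$ episodes, and at most one call is not followed by an update. The total number of episodes is thus at most
$$(1+\sqrt K)N_f+KN_c+(2K/\theta+4K)n_0 .$$
Since $\iota$ and $1/\theta$ are $O(\log(K/\delta))$, this proves (b). ∎

Next we control the error accumulated between refreshes.

**Lemma 2.** With probability at least $1-\delta/3$, the following implication holds at every iteration $k$. If $L\langle d_l,F_{h_l}d_l\rangle\le y_l$ for all $l<k$, then $\|\hat g_k-\nabla U(h_k)\|\le\theta\varepsilon/12$.

*Proof.* Condition on the history at the start of a refresh, and consider the period up to the next refresh. Form a martingale with one increment per episode used for gradient estimation. The increments are the centered refresh samples divided by $N_f$, followed by the centered corrections divided by $N_c$.

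Replace the correction increments of update $l$ by zero if $L\langle d_l,F_{h_l}d_l\rangle>y_l$. This condition is determined before those episodes are drawn, so the martingale property is preserved. Under the premise of the lemma, $\hat g_k-\bar g(h_k)$ is a value of this martingale.

The predictions of the corrected updates in the period sum to at most $2b/\sqrt K$. By Proposition 4, the conditional second moments sum to at most
$$\frac{4\iota^2\sigma^2}{N_f}+\frac{48\iota^2\sigma^2}{\sqrt KN_c}\le\frac{\iota^2\varepsilon^2}{39\chi}.$$
Each increment has norm at most $8\iota\sigma/N_c\le\iota\varepsilon/(5\chi)$. By Lemma 4, the martingale ever reaches norm $\theta\varepsilon/24$ with probability at most
$$2\exp\Big(-\frac{\theta^2\varepsilon^2/576}{2\iota^2\varepsilon^2/(32\chi)}\Big)=2e^{-\iota}.$$
There are at most $1+\sqrt K$ periods, and $2(1+\sqrt K)e^{-\iota}\le\delta/3$. Adding the bias from Proposition 4 completes the proof. ∎

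*Proof of Theorem 1(c).* SparseStep is called at most $K+1$ times, with at most $1/(20\theta)$ levels per call. By Lemma 6, applied conditionally on the past, some sampled level is inaccurate with probability at most
$$\frac{K+1}{20\theta}\cdot\frac{33K}\theta e^{-\iota}\le\frac{2\delta}3 .$$
Work on the event that all sampled levels are accurate and the implication of Lemma 2 holds. It has probability at least $1-\delta$.

We prove (8) by induction. If it holds for the earlier updates, then $\|\hat g_k-\nabla U(h_k)\|\le\theta\varepsilon/12$. For a call to SparseStep, Proposition 3 gives success and (8). For a step in $V$, (8) follows from $\langle\nabla U(h_k),u\rangle\ge\|u\|^2/2$ and $\|F_{h_k}\|\le\Lambda$.

By (2) and (8), $U(h_k+d_k)-U(h_k)\ge y_k$. Hence
$$y_0+\dots+y_k\le U(h_k+d_k)-U(h_0)\le2b,$$
and the algorithm never returns at step 3. By Lemma 1 it returns at step 1, where $\|\nabla U(h_k)\|\le3\varepsilon/4+\theta\varepsilon/12\le\varepsilon$. At each earlier iterate, $\|\nabla U(h_k)\|^2\le2\|\hat g_k\|^2$, so (14) gives (12). ∎

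*Proof of Theorem 2.* By the Borel–Cantelli lemma, the conclusion of Theorem 1(c) almost surely holds in every stage from some index on. From that index, (12) telescopes across stages because $U$ is bounded. The last iterates of these stages contribute at most $\sum_i\varepsilon_i^2$. This proves (a).

Let $i$ be the latest stage completed after $N$ episodes. Stage $i+1$ is unfinished, so Theorem 1(b) gives $N=O(8^ii^5)$. Thus $2^{-i}=O(N^{-1/3}\log^{5/3}N)$. Theorem 1(a) gives
$$M^{[N]}\le2048\sum_{l\le i}4^l\le2731\cdot4^i .$$
For large $N$ we have $\|\nabla U(h^{[N]})\|\le2^{-i}\sigma$, and (b) follows. ∎

## V. Optimality of the Model Order

The lower bounds in this section concern the existence of sparse stationary policies. They therefore apply to every algorithm, even one that knows the MDP.

**Theorem 3.** Let $p=1$, and fix any $\gamma\in(0,1)$, $B_r>0$ and $\Sigma>0$. Put $\sigma^2=B_r^2/(\Sigma(1-\gamma)^3)$. For every $0<\varepsilon\le\sigma/8$, there are an MDP and a continuous kernel with $\kappa(s,s)=1$ for which every $\varepsilon$-stationary policy has model order greater than $\sigma^2/(64\varepsilon^2)$.

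Together with Theorem 1, this shows that the worst-case model order is
$$\Theta\Big(\frac{B_r^2\Lambda}{(1-\gamma)^3\varepsilon^2}\Big),$$
with absolute constants.

A particular kernel may allow fewer centers. Define the Kolmogorov widths of its atoms, and the associated critical index, by
$$\omega_m=\inf_{\dim E\le m}\ \max_{s,l}\operatorname{dist}(\Phi_se_l,E),\qquad m(\varepsilon)=\min\{m\ge1:\omega_m\le\varepsilon\sqrt m\},$$
where $E$ ranges over subspaces of $\mathcal H$. Since $\omega_m\le\sqrt\Lambda$, we have $m(\varepsilon)\le\lceil\Lambda/\varepsilon^2\rceil$.

**Theorem 4.** Fix $\mathcal S,\kappa,\Sigma,\gamma$ and $B_r$. The constants below may depend on these data, but not on $\varepsilon\in(0,\min\{\sigma,1/2\}]$.

(a) There are constants $C$ and $a_0$ with the following property. For each $\varepsilon$ there is a seed, independent of the MDP, for which every iterate of Algorithm 2 started at zero has a representation with at most $Cm(\varepsilon)$ centers and weights of norm at most $\varepsilon^{-a_0}$.

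(b) Suppose $\kappa$ is Hölder continuous. For every $a>0$ there is $c>0$ with the following property. For each $\varepsilon$ there is an MDP on $\mathcal S$ in which every representation of an $\varepsilon$-stationary policy with weights of norm at most $\varepsilon^{-a}$ uses at least $\lfloor c\,m(\varepsilon)/\log(1/\varepsilon)\rfloor$ centers.

*Proof.* Both theorems are proved in Section VI. ∎

For example, let $\mathcal S$ be a cube. The Matérn kernel of smoothness $\nu$ has the classical Sobolev widths $\omega_m\asymp m^{-\nu/n}$ [17]. This gives
$$m(\varepsilon)\asymp\varepsilon^{-2n/(2\nu+n)}.$$
The Gaussian kernel has widths that decay at least exponentially in $m^{1/n}$ [18], so $m(\varepsilon)=O(\log^n(1/\varepsilon))$.

## VI. Analysis of the Model Order

*Proof of Theorem 3.* Let $M=\lfloor\sigma^2/(64\varepsilon^2)\rfloor\ge1$ and $N=2M$. The state space consists of $N$ disjoint circles. Write a state as $(i,x)$, with $x\in\mathbb R/2\pi\mathbb Z$, and take $\kappa((i,x),(l,x'))=\mathbf 1\{i=l\}$. A policy is then a vector $(h^1,\dots,h^N)$ with the Euclidean norm. Its model order is its number of nonzero entries.

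Initially $i$ is uniform and $x_0=0$. The index $i$ never changes, and
$$x_{t+1}=x_t+\sqrt{(1-\gamma)/\Sigma}\;a_t,\qquad r(s_t,a_t)=B_r\sin x_{t+1}.$$
Put $\tau=e^{-(1-\gamma)/2}$. The Gaussian characteristic function gives
$$U(h)=\frac{B_r}N\sum_{i=1}^N\sum_{t\ge0}\gamma^t\tau^{t+1}\sin\Big((t+1)\sqrt{(1-\gamma)/\Sigma}\;h^i\Big).$$
We have $\tau\ge e^{-1/2}$ and $1-\gamma\tau\le\frac32(1-\gamma)$. Whenever $h^i=0$, therefore,
$$\frac{\partial U}{\partial h^i}=\frac{B_r}N\sqrt{\frac{1-\gamma}\Sigma}\,\frac{\tau}{(1-\gamma\tau)^2}\ge\frac{4e^{-1/2}}9\,\frac\sigma N>\frac\sigma{4N}.$$
A policy of order at most $M$ has at least $M$ zero entries. Its gradient norm thus exceeds $\sigma/(8\sqrt M)\ge\varepsilon$. ∎

The seed for Theorem 4 comes from a regularized variant of the maximum-determinant design in [16]. We include the proof because we also need a bound on the weights.

**Lemma 3.** Let $m\ge1$ and $\beta>0$, with $\beta\ge4\omega_m^2$. There are atoms $\varphi_1,\dots,\varphi_{4m}$ and a subspace $V$ of their span such that every atom is within $\sqrt{2\beta}$ of $V$. Every $v\in V$ can be written as $\sum_iw_i\varphi_i$ with $\|w\|\le\|v\|/\sqrt\beta$.

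*Proof.* By compactness, we can choose $4m$ atoms, with repetitions allowed, whose Gram matrix $G$ maximizes $\det(G+\beta)$. Define
$$\Delta_i(\varphi)=\min_w\Big\{\Big\|\varphi-\sum_{l\ne i}w_l\varphi_l\Big\|^2+\beta\|w\|^2\Big\}.$$
If $\varphi_i$ is replaced by $\varphi$, the Schur complement at index $i$ of the regularized Gram matrix is $\beta+\Delta_i(\varphi)$. Maximality gives $\Delta_i(\varphi)\le\Delta_i(\varphi_i)$ for every atom $\varphi$.

By the Eckart–Young theorem, the eigenvalues of $G$ after the $m$ largest sum to at most $4m\omega_m^2$. Hence
$$\sum_{i=1}^{4m}\frac{\Delta_i(\varphi_i)}{\beta+\Delta_i(\varphi_i)}=\operatorname{tr}[G(G+\beta)^{-1}]\le m+\frac{4m\omega_m^2}\beta\le2m .$$
Some $i$ therefore has $\Delta_i(\varphi_i)\le\beta$. With $Ye_l=\varphi_l$, every atom $\varphi$ then admits a vector $w$ such that $\|\varphi-Yw\|^2+\beta\|w\|^2\le\beta$.

Let $V$ be spanned by the left singular vectors of $Y$ with singular value at least $\sqrt\beta$. The weight bound is immediate, and
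$$\operatorname{dist}(\varphi,V)\le\|\varphi-Yw\|+\sqrt\beta\|w\|\le\sqrt{2\beta}.\qquad∎$$

*Proof of Theorem 4(a).* Apply Lemma 3 with $m=m(\varepsilon)$ and $\beta=4\varepsilon^2m$. This gives a seed with $M_V\le4m$ and $\Lambda_V=\min\{\Lambda,8p\varepsilon^2m\}$. Theorem 1(a) then bounds the number of centers by $Cm$.

A step returned by SparseStep has the form $(I-P)d'$, where $d'$ is a combination of atoms with coefficients $w_i/(8L\Lambda_V\sqrt{n_j\Lambda_V})$. For an executed step, (10) and $y\le2b$ give
$$\|w\|^2\le\Gamma/\eta\le64bL\Lambda_V\,pn_j/\alpha .$$
Each coefficient therefore has magnitude at most $\sqrt{pb/(L\alpha)}/\Lambda_V$. This is polynomially bounded in $1/\varepsilon$, because $1/\alpha\le2K/\theta$ and $\Lambda_V\ge\min\{\Lambda,\varepsilon^2\}$. There are at most $K$ such coefficients in total.

The rest of an iterate lies in $V$. It consists of the terms $-Pd'$ and of the steps taken in $V$, whose lengths sum to at most $\sum_k8y_k/\varepsilon\le16b/\varepsilon$. Its norm is thus polynomially bounded, and so are its coefficients by Lemma 3. Passing from atoms to kernel weights costs a factor $\|\Sigma^{-1/2}\|$. Since $\varepsilon\le1/2$, all constants can be absorbed into $a_0$. ∎

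*Proof of Theorem 4(b).* Put $\zeta=be^{-1/2}$, $t=\lceil8/\zeta\rceil$, $N=m(t\varepsilon)-1$ and $M=\lfloor c\,m(\varepsilon)/\log(1/\varepsilon)\rfloor$. We may assume $M\ge1$, so that $m(\varepsilon)\ge(\log2)/c$. Monotonicity of the widths gives $m(\varepsilon)\le t^2m(t\varepsilon)$. For small $c$ it follows that $N\ge1$, $M\le m(\varepsilon)$ and
$$m(\varepsilon)\le2t^2N,\qquad\omega_N>8\varepsilon\sqrt N/\zeta.\tag{15}$$

*The MDP.* Choose atoms $\varphi_i=\Phi_{x_i}e_{l_i}$, $i=1,\dots,N$, each at distance at least $\omega_N$ from the span of its predecessors. This is possible by the definition of $\omega_N$. Let $\vartheta_1,\dots,\vartheta_N$ be independent uniform phases.

The initial state is $x_i$ with $i$ uniform, and the state never moves. At state $s$, the reward for an action $\mathbf a$ is the average of $B_r\sin(e_{l_i}^\top\Sigma^{-1/2}\mathbf a+\vartheta_i)$ over the indices with $x_i=s$. It is zero if there is no such index. Then
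$$\nabla U(h)=\frac\zeta N\sum_{i=1}^Nq_i\varphi_i,\qquad q_i=\cos(\langle h,\varphi_i\rangle+\vartheta_i).$$
For every choice of phases, this gradient is $\zeta\Lambda$-Lipschitz in $h$.

*One policy.* Fix $h$. The $q_i$ are independent and have the arcsine law on $[-1,1]$. This law gives mass at most $1/2$ to any interval of length one, because $\arcsin x+\arcsin(1-x)\le\pi/2$ for $x\in[0,1]$.

Let $o_1,\dots,o_N$ be the Gram–Schmidt basis of the $\varphi_i$. The coordinate of $\sum_lq_l\varphi_l$ along $o_i$ equals $q_i\langle\varphi_i,o_i\rangle$ plus a function of $q_{i+1},\dots,q_N$, and $\langle\varphi_i,o_i\rangle\ge\omega_N$. Reveal the $q_i$ in decreasing order of index. Each coordinate then has magnitude at least $\omega_N/2$ with conditional probability at least $1/2$.

By the Azuma–Hoeffding inequality, at least $N/4$ coordinates are this large, except with probability $e^{-N/8}$. In that case (15) gives
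$$\|\nabla U(h)\|\ge\frac{\zeta\omega_N}{4\sqrt N}>2\varepsilon.\tag{16}$$

*All sparse policies.* The map $s\mapsto\Phi_s$ is Hölder because $\kappa$ is, and $M\le\lceil\Lambda/\varepsilon^2\rceil$. Consider the policies with at most $M$ centers and weights of norm at most $\varepsilon^{-a}$. Discretizing centers and weights at a resolution polynomial in $\varepsilon$ gives an $\varepsilon/(\zeta\Lambda)$-net of this set in $\mathcal H$. The logarithm of its size is at most
$$C_1M\log(1/\varepsilon)\le2C_1ct^2N,$$
where $C_1$ does not depend on $c$ or $\varepsilon$. For small $c$ this is less than $N/8$.

By a union bound, some choice of phases satisfies (16) at every point of the net. For that MDP, the Lipschitz bound shows that every policy in the set has gradient norm greater than $\varepsilon$. ∎

## VII. Conclusion

The worst-case model order of an $\varepsilon$-stationary Gaussian kernel policy is $\Theta(B_r^2\Lambda(1-\gamma)^{-3}\varepsilon^{-2})$. For a fixed Hölder kernel and polynomially bounded weights, it is $m(\varepsilon)$ up to a logarithm. One model-free algorithm attains both orders with $\tilde O(\varepsilon^{-3})$ episodes, and its staged version has almost surely vanishing gradients. As in [3], the guarantees concern stationarity and not global optimality. Our lower bounds are on the model order, and we do not claim that the episode count is optimal for this policy class.

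## Appendix

This appendix collects the concentration bounds used above. The first is the Bernstein form of a theorem of Pinelis.

**Lemma 4** ([19, Theorem 3.4]). Let $(S_k)$ be a martingale in a separable Hilbert space, with $S_0=0$. Suppose that, almost surely, its increments have norm at most $a$ and their conditional second moments sum to at most $v$. Then, for $x>0$,
$$\mathbb P\Big(\sup_k\|S_k\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2(v+ax/3)}\Big).$$

**Lemma 5.** For $x>0$,
$$\mathbb P_h(\|Z_h\|>x\mid T)\le2\exp\Big(-\frac{x^2}{2(T+1)\Lambda}\Big).$$

*Proof.* We use the hyperbolic cosine method of [19]. For $t>0$, the function $\phi(z)=\cosh(t\|z\|)$ has Hessian at most $t^2\phi(z)I$. Let $\xi$ be standard normal in $\mathbb R^p$, and set $u(\tau)=\mathbb E\phi(z+\sqrt\tau\,\Phi_s\xi)$. Gaussian integration by parts gives $u'(\tau)\le t^2\Lambda u(\tau)/2$. Hence $u(1)\le e^{t^2\Lambda/2}\phi(z)$.

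Applying this conditionally to each of the $T+1$ terms of $Z_h$ gives $\mathbb E_h[\phi(Z_h)\mid T]\le e^{t^2(T+1)\Lambda/2}$. Markov's inequality with $t=x/((T+1)\Lambda)$ completes the proof. ∎

**Lemma 6.** For fixed $h$ and $j\le J$, condition (7) fails with probability at most $33Ke^{-\iota}/\theta$.

*Proof.* We use the intrinsic-dimension Bernstein inequality [20, Theorem 7.7.1]. Let $H_1,\dots,H_N$ be independent centered Hermitian matrices with $\|H_i\|\le a$ and $\sum_i\mathbb EH_i^2\preceq\Omega$, and put $v=\|\Omega\|$. For $x\ge\sqrt v+a/3$, its two-sided form states
$$\mathbb P\Big(\Big\|\sum_iH_i\Big\|>x\Big)\le\frac{8\operatorname{tr}\Omega}v\exp\Big(-\frac{x^2}{2(v+ax/3)}\Big).$$

For $s\sim\rho_h$, let $B=(A+\alpha)^{-1/2}\Psi_s\Psi_s^*(A+\alpha)^{-1/2}$ and $H=B-\mathbb EB$. Then $0\preceq B\preceq I/\alpha$ and $\mathbb EB=A(A+\alpha)^{-1}$. Hence $\|H\|\le1/\alpha$, and $\mathbb EH^2\preceq\mathbb EB/\alpha$ has norm at most $1/\alpha$ and trace at most $1/\alpha^2$. The same three bounds hold for every finite-dimensional compression of $H$.

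Take $n_j$ independent copies of such a compression. Raising the top eigenvalue of their total variance if necessary, we may choose $\Omega$ with $v=n_j/\alpha$ and $\operatorname{tr}\Omega/v\le1+1/\alpha\le2/\alpha$. Since $n_j\alpha\ge3\iota/\theta^2$, the value $x=n_j\theta$ is admissible. The resulting probability is at most
$$\frac{16}\alpha e^{-n_j\alpha\theta^2/3}\le\frac{16}\alpha e^{-\iota}.$$
Letting the compressions increase to $\mathcal H$, which is separable, gives the same bound for failure of the first condition in (7).

Finally, $\operatorname{tr}[\hat Af_j(A)]$ is an average of $n_j$ independent variables in $[0,1/2]$ with mean $\operatorname{tr}[Af_j(A)]$. By Hoeffding's inequality, the second condition fails with probability at most $e^{-8n_j\theta^2}\le e^{-\iota}$. The lemma follows from $1/\alpha\le2K/\theta$. ∎
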